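\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hr}{_{\textnormal{hr}}}
\newcommand{\rh}{_{\textnormal{rh}}}
\newcommand{\thr}{_{\textnormal{thr}}}
\newcommand{\lr}{_{\textnormal{lr}}}

\begin{document}

\title{The restrictiveness of the two-sided hazard rate order and the limit shape of a comparable pair of random vectors on the probability $n$-simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried \cite{FriedHR} showed that if $\Theta$ and $\Theta'$ are independent and uniformly distributed on the probability $n$-simplex, then $\Theta$ is smaller than $\Theta'$ in the hazard rate order with probability $2^{1-n}$. By symmetry, the same is true of the reversed hazard rate order. We ask for the probability that both relations hold and prove that it is asymptotic to
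$$\sqrt3\left(\frac{\Gamma(2/3)^6}{\Gamma(1/3)^3}\right)^{n-1}.$$
We also find the next term of the expansion. Conditioned on both relations, the two distribution functions converge to an explicit pair, built from the quantile function of the $\textnormal{Beta}(2/3,2/3)$ distribution. The limiting pair has a strictly increasing likelihood ratio, although the likelihood ratio of the conditioned pair decreases at asymptotically half of its steps.
\end{abstract}

\section{Introduction}

The restrictiveness of a stochastic order, introduced in \cite{FriedST}, is measured by the probability that $\Theta$ is smaller than $\Theta'$, where $\Theta$ and $\Theta'$ are independent uniform points of the probability $n$-simplex $\Delta^n$. This probability is $1/n$ for the usual stochastic order and $1/n!$ for the likelihood ratio order \cite{FriedST}. For the hazard rate order it is $2^{1-n}$ \cite{FriedHR}. The same quantity has been studied for majorization and its variants in \cite{CFFG,CCGO,JKM}.

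The first three of these orders are related through truncation (cf.\ \cite[Sections 1.B and 1.C]{SS} and \cite{KS}). The likelihood ratio order says that the usual stochastic order survives conditioning on any interval. The hazard rate order asks this only of upper half-lines, and the reversed hazard rate order only of lower half-lines. It is natural to ask it of all half-lines, and we call the resulting order the \emph{two-sided hazard rate order}. In other words, as a cutoff moves, both the ratio of the probabilities of passing it and the ratio of the probabilities of failing it are monotone. In research on health disparities this pattern is known as Scanlan's heuristic rule (cf.\ \cite{TH}). We study the following question, which we have not found in the literature.

\bigskip

\textbf{The simplex version} How likely is it that $\Theta$ is smaller than $\Theta'$ in the hazard rate order and in the reversed hazard rate order at once, and what do $\Theta$ and $\Theta'$ look like when this happens?

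\bigskip

The results quoted above place this probability between $1/n!$ and $2^{1-n}$, so they do not decide whether it decays exponentially or faster. Each of the two orders alone amounts to $n-1$ independent comparisons of probability $1/2$. These comparisons are read from opposite ends of the vectors, however, and the two families are dependent. The question also has a geometric form (cf.\ Remark \ref{rem:triangle}).

\bigskip

\textbf{The triangle version} Choose $m$ independent uniform points in a triangle with a marked side. How likely is it that none of them lies in the triangle spanned by the marked side and another of the points?

\bigskip

Under the same correspondence, the likelihood ratio order becomes the event that the points form a convex chain over the marked side. B\'ar\'any, Rote, Steiger and Zhang \cite{BRSZ} showed that this event has probability $2^m/(m!(m+1)!)$ and that its limit shape is a parabola (see \cite{MM} for recent extensions). Our results are the counterparts of these for the weaker condition. We find the exponential rate, the constant in front of it, the first correction and the limit shape, all in closed form.

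The proof starts with a projective change of variables, which turns the event into the event that independent points from a certain planar density form a monotone chain. Deuschel and Zeitouni \cite{DZ} studied such events on the exponential scale, for regular densities on the square, by means of a variational problem. Their work suggests the curve around which our calculations are organized, but we do not use their theorems. Our density has a scaling symmetry, which permits a dimension reduction in the spirit of \cite{FriedST,FriedHR} and leaves a recursion for functions of one variable. We solve this recursion approximately by the classical WKB ansatz (cf.\ \cite{Olver}), with a correction term modelled on Hadamard's parametrix \cite{Hadamard}, and control the error by positivity.

\bigskip

Section \ref{sec:main} states the results and Section \ref{sec:pre} contains the change of variables. The probability is calculated in Section \ref{sec:thr} and the limit shape in Section \ref{sec:shape}.

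\section{Main results}\label{sec:main}

Let $n\geq2$ and let $\Delta^n$ be the set of vectors in $\R^n$ whose coordinates are nonnegative and sum to $1$. Throughout, $\Theta,\Theta'\sim\mathcal U(\Delta^n)$ are independent. Their coordinates are almost surely positive, so it suffices to define the orders for such vectors.

\begin{definition}\label{def:orders}
Let $\theta,\theta'\in\Delta^n$ have positive coordinates and put $x_k=\theta_1+\cdots+\theta_k$ and $y_k=\theta'_1+\cdots+\theta'_k$. We write
\begin{align*}
\theta\leq\hr\theta'&\quad\text{if }(1-x_k)/(1-y_k)\text{ is nonincreasing in }0\leq k\leq n-1,\\
\theta\leq\rh\theta'&\quad\text{if }y_k/x_k\text{ is nondecreasing in }1\leq k\leq n,\\
\theta\leq\lr\theta'&\quad\text{if }\theta'_k/\theta_k\text{ is nondecreasing in }1\leq k\leq n.
\end{align*}
These are the hazard rate, reversed hazard rate and likelihood ratio orders. We write $\theta\leq\thr\theta'$ if both $\theta\leq\hr\theta'$ and $\theta\leq\rh\theta'$.
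\end{definition}

Denote by $E_n$ the event $\{\Theta\leq\thr\Theta'\}$ and let $p_n=\PP(E_n)$. Set
$$\rho=\frac{\Gamma(2/3)^6}{\Gamma(1/3)^3}=0.32066\ldots\qquad\text{and}\qquad\gamma=\frac29\left(\frac{\pi}{\sqrt3}-1\right)=0.18084\ldots$$

\begin{theorem}\label{thm:A}
As $n\to\infty$,
\begin{equation}\label{eq:main}
p_n=\sqrt3\,\rho^{\,n-1}\left(1-\frac{\gamma}{n}+O\left(\frac1{n^2}\right)\right).
\end{equation}
Moreover, $p_n\geq\rho^{\,n-1}$ for every $n\geq2$.
\end{theorem}

Notice that $1/4<\rho<1/2$. Thus, given the hazard rate order, the reversed hazard rate order holds with probability asymptotic to $\sqrt3\,(2\rho)^{n-1}$. This is exponentially small, but exponentially larger than its unconditional probability $2^{1-n}$.

Lemma \ref{lem:reduction} gives an exact recursion for $p_n$. In contrast to the three orders of \cite{FriedST,FriedHR}, the probability is already irrational for $n=4$. Table \ref{tab} compares the first values with (\ref{eq:main}).

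\begin{table}[ht]
\centering
\caption{Exact and approximate values\label{tab}}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
$n$&$2$&$3$&$4$\\ \hline\hline
$p_n$&$\frac12$&$\frac16\approx0.16667$&$\frac{3\pi^2}{2}-\frac{59}{4}\approx0.05441$\\ \hline
$\sqrt3\,\rho^{\,n-1}(1-\gamma/n)$&$0.50519$&$0.16736$&$0.05453$\\ \hline
\end{tabular}
\end{table}

We turn to the shape of a comparable pair. For $0\leq k\leq n$ put
$$X_k=\Theta_1+\cdots+\Theta_k,\qquad Y_k=\Theta'_1+\cdots+\Theta'_k.$$
Let $Q\colon[0,1]\to[0,1]$ be the quantile function of the $\textnormal{Beta}(2/3,2/3)$ distribution and define
\begin{equation}\label{eq:FG}
F(t)=Q(t)+\frac{1-t}{3}\,Q'(t),\qquad G(t)=Q(t)-\frac t3\,Q'(t).
\end{equation}

\begin{theorem}\label{thm:B}
For every $\varepsilon>0$ there is $a>0$ such that, for all large $n$,
$$\PP\left(\max_{0\leq k\leq n}\Big(|X_k-F(k/n)|+|Y_k-G(k/n)|\Big)>\varepsilon\;\Big|\;E_n\right)\leq e^{-an}.$$
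In particular, conditioned on $E_n$, the Kolmogorov distance $\max_k|X_k-Y_k|$ converges in probability to $(\rho/4)^{1/3}=0.431\ldots$
\end{theorem}

The likelihood ratio order implies $\leq\thr$. Our last result says that, for a typical comparable pair, the converse is true of the limit shape but fails between neighbouring coordinates.

\begin{theorem}\label{thm:C}
The functions $F$ and $G$ are continuous distribution functions on $[0,1]$, and $G'/F'$ is strictly increasing on $(0,1)$. On the other hand, conditioned on $E_n$,
$$\frac1n\,\#\left\{1\leq k\leq n-1\;:\;\frac{\Theta'_k}{\Theta_k}>\frac{\Theta'_{k+1}}{\Theta_{k+1}}\right\}\longrightarrow\frac12\quad\text{in probability.}$$
\end{theorem}

\section{Preliminaries}\label{sec:pre}

The letter $C$ stands for a positive absolute constant whose value may change from line to line. Let $\T=\{(x,y):0<y<x<1\}$. The projective map
\begin{equation}\label{eq:uv}
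u=\frac{y}{x-y},\qquad v=\frac{1-x}{x-y}
\end{equation}
is a bijection from $\T$ onto $(0,\infty)^2$, with inverse
\begin{equation}\label{eq:xy}
x=\frac{1+u}{1+u+v},\qquad y=\frac{u}{1+u+v},\qquad dx\,dy=\frac{du\,dv}{(1+u+v)^3}.
\end{equation}
When $(X_k,Y_k)\in\T$, we denote its image by $(U_k,V_k)$.

\begin{lemma}\label{lem:chain}
Almost surely on $E_n$, the points $(X_k,Y_k)$, $1\leq k\leq n-1$, belong to $\T$. Under the restriction of $\PP$ to $E_n$, the points $(U_k,V_k)$ have the joint density
$$(n-1)!^2\prod_{k=1}^{n-1}\frac1{(1+u_k+v_k)^3}\quad\text{on}\quad\{0<u_1<\cdots<u_{n-1},\;v_1>\cdots>v_{n-1}>0\}.$$
\end{lemma}

\begin{proof}
The vectors $(X_1,\ldots,X_{n-1})$ and $(Y_1,\ldots,Y_{n-1})$ are independent, and each has density $(n-1)!$ on the set of increasing sequences in $(0,1)$. Ties in Definition \ref{def:orders} have probability zero, so on $E_n$ we have $Y_k/X_k<Y_n/X_n=1$ for $1\leq k<n$. For points of $\T$,
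$$\frac yx=\frac{u}{1+u}<1\qquad\text{and}\qquad\frac{1-x}{1-y}=\frac{v}{1+v}<1.$$
Hence $\leq\rh$ says that the $u_k$ increase and $\leq\hr$ says that the $v_k$ decrease. By (\ref{eq:xy}), both $x$ and $y$ increase with $u$ and decrease with $v$. Therefore these two conditions already force the $x_k$ and the $y_k$ to increase. It remains to change variables.
\end{proof}

\begin{remark}\label{rem:triangle}
A point $(x',y')\in\T$ lies in the triangle with vertices $(0,0)$, $(1,1)$ and $(x,y)$ if and only if $u'\geq u$ and $v'\geq v$. Since $\T$ has area $1/2$, Lemma \ref{lem:chain} shows that the answer to the triangle version is $2^mp_{m+1}/m!$. By Theorem \ref{thm:A}, this is asymptotic to $\sqrt3\,(2\rho)^m/m!$.
\end{remark}

For $z\in[0,1]$ put $r(z)=z/(1-z)$, with $r(1)=\infty$, and let
$$D=z(1-z)\frac{d}{dz}=r\frac d{dr}.$$
For $k\geq1$ define an operator on $C[0,1]$ by
$$K_kg(z)=k\int_0^z\left(1-\left(\frac{r(\zeta)}{r(z)}\right)^k\right)(1-\zeta)\,g(\zeta)\,d\zeta.$$
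Its kernel is nonnegative and bounded. Thus $K_k$ preserves inequalities, and $g=O(z^j)$ implies $K_kg=O(z^{j+1})$.

\begin{lemma}\label{lem:inverse}
Let $k\geq1$, $g\in C[0,1]$ and $h\in C^2[0,1]$. If $h(0)=0$ and
$$D(D+k)h=k^2z(1-z)^2g,$$
then $h=K_kg$.
\end{lemma}

\begin{proof}
For $0<z<1$ we have
\begin{equation}\label{eq:DK}
DK_kg(z)=k^2\int_0^z\left(\frac{r(\zeta)}{r(z)}\right)^k(1-\zeta)\,g(\zeta)\,d\zeta.
\end{equation}
Hence $(D+k)K_kg(z)=k^2\int_0^z(1-\zeta)g(\zeta)\,d\zeta$, so $K_kg$ satisfies the same equation as $h$. The difference $h-K_kg$ is then a linear combination of $1$ and $r^{-k}$. It tends to $0$ as $z\to0$, and therefore vanishes.
\end{proof}

\section{The two-sided hazard rate order}\label{sec:thr}

Let $I_0=1$ and, for $k\geq1$ and $u,v\geq0$, let
$$I_k(u,v)=\int_0^u\int_v^\infty\frac{I_{k-1}(u',v')}{(1+u'+v')^3}\,dv'\,du'.$$
This is the integral of $\prod_{i=1}^k(1+u_i+v_i)^{-3}$ over $0<u_1<\cdots<u_k<u$ and $v_1>\cdots>v_k>v$. It is homogeneous in the pair $(u,1+v)$, and this removes one of the two variables.

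\begin{lemma}\label{lem:reduction}
Define $\Phi_0=1$ and $\Phi_k=K_k\Phi_{k-1}$ for $k\geq1$. Then
\begin{equation}\label{eq:I}
I_k(u,v)=\frac{1}{k!^2(1+v)^k}\,\Phi_k\left(\frac{u}{1+u+v}\right).
\end{equation}
In particular, $p_n=\Phi_{n-1}(1)$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume (\ref{eq:I}) for $k-1$ and put $z=u/(1+u+v)$, so that $r(z)=u/(1+v)$. In the integral defining $I_k$ substitute $1+v'=\lambda$ and $u'=\lambda r(\zeta)$. Then
$$\frac{u'}{1+u'+v'}=\zeta,\qquad\frac{du'\,dv'}{(1+u'+v')^3}=\frac{(1-\zeta)\,d\zeta\,d\lambda}{\lambda^2},$$
and therefore
$$I_k(u,v)=\frac1{(k-1)!^2}\int_0^z(1-\zeta)\Phi_{k-1}(\zeta)\int_{1+v}^{u/r(\zeta)}\frac{d\lambda}{\lambda^{k+1}}\,d\zeta=\frac{K_k\Phi_{k-1}(z)}{k!^2(1+v)^k}.$$
Finally, $p_n=(n-1)!^2\lim_{u\to\infty}I_{n-1}(u,0)$ by Lemma \ref{lem:chain}.
\end{proof}

\begin{lemma}
We have $p_2=\frac12$, $p_3=\frac16$ and $p_4=\frac{3\pi^2}2-\frac{59}4$.
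\end{lemma}

\begin{proof}
Lemma \ref{lem:inverse} gives $\Phi_1=z/2$. Thus $p_2=1/2$ and $p_3=\int_0^1z(1-z)\,dz=1/6$. By (\ref{eq:DK}),
$$\Phi_2'(z)=\frac{2(1-z)}{z^3}\int_0^z\frac{\zeta^3}{1-\zeta}\,d\zeta=2(1-z)\sum_{j\geq4}\frac{z^{j-3}}{j}.$$
Integrating by parts and then term by term,
\begin{align*}
p_4&=3\int_0^1(1-z)\Phi_2(z)\,dz=\frac32\int_0^1(1-z)^2\Phi_2'(z)\,dz=\sum_{j\geq4}\frac{18}{(j-2)(j-1)j^2(j+1)}\\
&=18\sum_{j\geq4}\left(\frac1{12(j-2)}-\frac1{2(j-1)}+\frac1{4j}+\frac1{6(j+1)}+\frac1{2j^2}\right)=18\left(\frac{\pi^2}{12}-\frac{59}{72}\right).\qedhere
\end{align*}
\end{proof}

For large $k$ we shall approximate $\Phi_k$ by $A\sigma^k$. The functions $A$ and $\sigma$ are chosen so that the terms of orders $k^2$ and $k$ match in the equation of Lemma \ref{lem:inverse}. They are most easily given in terms of a parameter $\xi\in(0,1)$. Let
$$\eta=2\xi-1,\qquad w=(\xi(1-\xi))^{-1/3},\qquad S=\frac13\int_0^\xi w,\qquad J=\int_0^\xi w^2.$$
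By the beta integral and the reflection formula, at $\xi=1$ we have
\begin{equation}\label{eq:periods}
S=\kappa:=\frac{\Gamma(2/3)^2}{\Gamma(1/3)}=\rho^{1/3}\qquad\text{and}\qquad SJ=\Gamma(1/3)\Gamma(2/3)=\frac{2\pi}{\sqrt3}.
\end{equation}
Define
\begin{gather*}
z=\xi-\frac Sw,\qquad\tau=1-2z=\frac{2S}{w}-\eta,\qquad s=\eta+\frac{2}{Sw^2},\qquad P=\frac{s^2-1}4,\\
W=S^2w,\qquad\sigma=(1-z)W,\qquad A=\sqrt{3/s},
\end{gather*}
and denote by $\delta$ the differential operator
$$\delta=S\frac{d}{dS}=\frac{3S}{w}\frac d{d\xi}.$$
We call a function analytic on $[0,1]$ if it extends analytically to a neighbourhood of this interval.

\begin{lemma}\label{lem:aux}
The map $\xi\mapsto z$ is an increasing bijection of $(0,1)$, and $s>1$ on $(0,1)$. Regard all of the above as functions of $z$. Then
\begin{gather}
\delta z=sW,\qquad\delta s=3\tau-s<0,\qquad(s^2-1)W=1-\tau^2,\qquad\frac{d\log W}{dz}=\frac wS,\label{eq:id1}\\
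P\sigma=z(1-z)^2,\qquad D=\frac Ps\,\delta,\qquad D\sigma=\frac{s-1}2\,\sigma.\label{eq:id2}
\end{gather}
The functions $\eta,s,A,\sigma,S^3$ and $SJ$ are analytic on $[0,1]$. At $z=0$ we have $s=3$, $\sigma\sim z/2$ and $S^3\sim z^2/2$. At $z=1$ we have $s=1$ and $\sigma=\rho$.
\end{lemma}

\begin{proof}
We have $1-\eta^2=4/w^3$ and $dw/d\xi=\eta w^4/3$. Hence $\delta\eta=6S/w$ and $\delta w=\eta Sw^3$, which gives
\begin{align*}
\delta z&=\frac{2S}w+\eta S^2w=sW,&
\delta s&=\frac{6S}w-\frac2{Sw^2}-4\eta=3\tau-s,\\
\delta W&=(2+\eta Sw^2)W=sW\cdot Sw^2,&
(s^2-1)W&=\frac4{w^3}+\frac{4\eta S}w-\frac{4S^2}{w^2}=1-\tau^2.
\end{align*}

Near $\xi=0$, the functions $w$, $S$ and $J$ are equal to $\xi^{-1/3}$, $\frac12\xi^{2/3}$ and $3\xi^{1/3}$, respectively, each multiplied by an analytic function with value $1$ at $0$. Thus $z,s,\sigma,S^3$ and $SJ$ are analytic in $\xi$ there, with $z\sim\xi/2$, $s\to3$, $\sigma\sim\xi/4$ and $S^3\sim\xi^2/8$.

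The function $zw=\xi w-S$ tends to $0$ as $\xi\to0$ and has derivative $\xi w^4/3$. Hence $0<z<\xi<1$, so $\tau^2<1$ and $s^2>1$. By continuity $s>1$, and therefore $\delta z>0$.

Near $\xi=1$ use the variable $\epsilon=(1-\xi)^{1/3}$. The functions $\epsilon w$, $S$ and $J$ are analytic in $\epsilon$, and the first two have the values $1$ and $\kappa$ at $\epsilon=0$. Thus $1-z=\epsilon^3+S/w\sim\kappa\epsilon$, and $z$, $s$ and $\sigma$ are analytic in $\epsilon$, with $s\to1$ and $\sigma\to\kappa^3$. It follows that $\xi\mapsto z$ is a bijection, and the inverse function theorem gives analyticity in $z$.

To see that $\delta s<0$, notice that $S\delta s$ vanishes at $z=0$ and that $\delta(S\delta s)=3S\delta\tau=-6SsW<0$. This completes (\ref{eq:id1}). Since $1-\tau^2=4z(1-z)$, we have $PW=z(1-z)$, which gives the first two identities in (\ref{eq:id2}). Finally, $DP=sDs/2=P\delta s/2$, so
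$$D\log\sigma=D\log\frac{z(1-z)^2}{P}=1-3z-\frac{\delta s}2=\frac{s-1}2.\qedhere$$
\end{proof}

Let $\B$ be the algebra of functions $b$ that are analytic on $[0,1]$ and satisfy $b'(1)=0$. Since $\delta=\frac{s\sigma}{1-z}\frac{d}{dz}$, an analytic function $b$ belongs to $\B$ if and only if $\delta b$ is also analytic on $[0,1]$. In particular, $s,A,1/A,S^3\in\B$. For $b\in\B$ put
$$Mb=\frac{D^2(Ab)}{AP}.$$
By (\ref{eq:id2}), the only zero of $P$ in $[0,1]$ is a double zero at $1$. The numerator vanishes there at least to second order, so $Mb$ is analytic on $[0,1]$.

\begin{lemma}\label{lem:key}
For $b\in\B$ and $k\geq1$,
$$A\sigma^kb=K_k\left[A\sigma^{k-1}\left(b+\frac{\delta b}{k}+\frac{Mb}{k^2}\right)\right].$$
\end{lemma}

\begin{proof}
Put $h=Ab$. Since $D\sigma=\frac{s-1}2\sigma$,
$$D(D+k)(\sigma^kh)=\sigma^k\left(k^2Ph+k\left(sDh+\tfrac12hDs\right)+D^2h\right).$$
As $A\sqrt s$ is constant, $sDh+\frac12hDs=\sqrt s\,D(\sqrt s\,h)=AsDb=AP\delta b$. Thus the right-hand side equals
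$$k^2P\sigma\cdot A\sigma^{k-1}\left(b+\frac{\delta b}k+\frac{Mb}{k^2}\right).$$
Since $P\sigma=z(1-z)^2$ and $\sigma(0)=0$, Lemma \ref{lem:inverse} applies.
\end{proof}

Taking $b=1$ shows that $A\sigma^k$ solves our recursion up to the factor $1+q/k^2$, where $q=M1$. The next lemma provides a function that compensates for this factor.

\begin{lemma}\label{lem:c}
Let
$$c=\frac{SJ}9+\frac1{16}\left(1+\frac{5\tau}{s^3}-\frac7{3s^2}-\frac{7\tau}{3s}+\frac{4\eta}{9s}\right).$$
Then $c\in\B$, $\delta c=c+q$ and $c(1)=\gamma$. Moreover, both $q-Mc$ and $A(1-c)-1$ are $O(z^2)$ on $[0,1]$.
\end{lemma}

\begin{proof}
We use (\ref{eq:id1}) and $\delta\tau=-2sW$. First, $DA=\frac{\sqrt3}{8}(s^2-1)s^{-5/2}(s-3\tau)$ and $q=\delta(DA)/(sA)$. Therefore
\begin{align}
16q&=\frac{(s^2-5)(s-3\tau)^2}{s^4}-\frac{2(s^2-1)(s-3\tau)}{s^3}+\frac{12(1-\tau^2)}{s^2}\nonumber\\
&=-1+\frac{9-3\tau^2}{s^2}+\frac{24\tau}{s^3}-\frac{45\tau^2}{s^4}.\label{eq:q}
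\end{align}
Next, $s\delta\eta-3\tau\eta=12/w^3+3\eta^2=3$, and the operator $\delta-1$ acts on the terms of $c$ as follows:
\begin{gather*}
SJ\mapsto3W,\qquad1\mapsto-1,\qquad\frac\tau{s^3}\mapsto-\frac{2W}{s^2}+\frac{2\tau}{s^3}-\frac{9\tau^2}{s^4},\\
\frac1{s^2}\mapsto\frac1{s^2}-\frac{6\tau}{s^3},\qquad\frac\tau s\mapsto-2W-\frac{3\tau^2}{s^2},\qquad\frac\eta s\mapsto\frac3{s^2}.
\end{gather*}
Adding up,
$$16(\delta c-c)=-1+\frac{10(s^2-1)W+7\tau^2-1}{s^2}+\frac{24\tau}{s^3}-\frac{45\tau^2}{s^4},$$
which is (\ref{eq:q}) because $(s^2-1)W=1-\tau^2$. Both $c$ and $\delta c=c+q$ are analytic on $[0,1]$, so $c\in\B$.

At $z=1$ we have $(\tau,s,\eta)=(-1,1,1)$, and (\ref{eq:periods}) gives $c(1)=\frac{2\pi}{9\sqrt3}-\frac29=\gamma$. At $z=0$ we have $(\tau,s,\eta)=(1,3,-1)$ and $SJ=0$, so $c(0)=0$.

It remains to compare linear terms at $z=0$, where $\delta z=\frac32z+O(z^2)$ and $P(0)=2$. The equation $\delta s=3-6z-s$ gives $s=3-\frac{12}5z+O(z^2)$. Hence $A=1+\frac25z+O(z^2)$ and $q=\frac15z+O(z^2)$. Now $\delta c=c+q$ gives $c=\frac25z+O(z^2)$, and so $Mc=\frac15z+O(z^2)$. Both estimates follow.
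\end{proof}

We can now describe $\Phi_k$ on the whole interval. Since $A(1)=\sqrt3$, $\sigma(1)=\rho$ and $c(1)=\gamma$, Theorem \ref{thm:A} is the case $z=1$, $k=n-1$ of the following result.

\begin{theorem}\label{thm:uniform}
Uniformly in $z\in[0,1]$, as $k\to\infty$,
$$\Phi_k=A\sigma^k\left(1-\frac c{k+1}+O\left(\frac1{k^2}\right)\right).$$
Moreover, $\sigma^k\leq\Phi_k\leq C\sigma^k$ for every $k\geq0$.
\end{theorem}

\begin{proof}
Take first $b=1/A$ in Lemma \ref{lem:key}. Then $Mb=0$, and $\delta b\leq0$ because $\delta s\leq0$. Thus $\sigma^k\leq K_k\sigma^{k-1}$, and $\Phi_k\geq\sigma^k$ follows by induction.

Next take $b=1-c/(k+1)$. Since $\delta c=c+q$,
$$b+\frac{\delta b}k+\frac{Mb}{k^2}=1-\frac ck+\frac{q-Mc}{k^2(k+1)}.$$
Hence the remainders $R_k=\Phi_k-A\sigma^k\left(1-\frac c{k+1}\right)$ satisfy
\begin{equation}\label{eq:R}
R_k=K_k\left[R_{k-1}-A\sigma^{k-1}\frac{q-Mc}{k^2(k+1)}\right],\qquad k\geq1.
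\end{equation}
Put
$$e_k=\sup_{0<z\leq1}\frac{|R_k|}{A\sigma^kS^3}.$$
By Lemma \ref{lem:aux}, the functions $A$, $\sigma/z$ and $S^3/z^2$ are bounded above and below by positive constants on $(0,1]$. By Lemma \ref{lem:c}, $R_0=O(z^2)$ and $|q-Mc|\leq CS^3$. Induction using (\ref{eq:R}) shows that $R_k=O(z^{k+2})$ for each fixed $k$. Thus every $e_k$ is finite, and
\begin{equation}\label{eq:R2}
|R_k|\leq\left(e_{k-1}+\frac C{k^3}\right)K_k\left[A\sigma^{k-1}S^3\right].
\end{equation}

Finally, take $b=S^3$. Then $\delta b=3b$. Also $|Mb|\leq Cb$, since $Mb$ is analytic on $[0,1]$ and vanishes at least to second order at $0$. Lemma \ref{lem:key} gives
$$A\sigma^kS^3\geq\left(1+\frac3k-\frac C{k^2}\right)K_k\left[A\sigma^{k-1}S^3\right].$$
For large $k$ the factor in parentheses is at least $(k/(k-1))^{5/2}$. For such $k$, (\ref{eq:R2}) yields
$$k^{5/2}e_k\leq(k-1)^{5/2}e_{k-1}+Ck^{-1/2}.$$
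Summing these inequalities, we obtain $e_k=O(k^{-2})$, which is the asserted expansion. In particular, the sequence $(e_k)_{k\geq0}$ is bounded, and therefore $\Phi_k\leq C\sigma^k$.
\end{proof}

\section{The limit shape}\label{sec:shape}

The distribution function of the $\textnormal{Beta}(2/3,2/3)$ distribution is $\xi\mapsto S/\kappa$. Thus, at $\xi=Q(t)$,
\begin{equation}\label{eq:param}
S=\kappa t,\qquad Q'(t)=\frac{3\kappa}w,\qquad G(t)=\xi-\frac Sw=z,\qquad F(t)-G(t)=\frac\kappa w.
\end{equation}

\begin{lemma}\label{lem:FG}
The functions $F$ and $G$ are increasing homeomorphisms of $[0,1]$. On $(0,1)$ their derivatives are positive and $G'/F'$ is strictly increasing.
\end{lemma}

\begin{proof}
The claims about $G$ alone follow from (\ref{eq:param}) and Lemma \ref{lem:aux}. Since $Q(1-t)=1-Q(t)$, we have $F(t)=1-G(1-t)$, and they hold for $F$ as well. Differentiating $Q'=3\kappa/w$ gives $Q''=-3\kappa^2\eta w$ and $Q'''=-3\kappa^3(6+\eta^2w^3)<0$. By (\ref{eq:FG}),
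$$9(F'G''-F''G')=(Q'')^2-2Q'Q'''>0.\qedhere$$
\end{proof}

Recall that we regard $W$ as a function of $z$. For $0<t<1$ and $(x,y)\in\T$ define
$$\Lambda_t(x,y)=\left(\frac{(x-y)W(y)}{t^2}\right)^t\left(\frac{(x-y)W(1-x)}{(1-t)^2}\right)^{1-t},$$
and put $\Lambda_t=0$ on the boundary of $\T$.

\begin{lemma}\label{lem:Lambda}
The function $(t,x,y)\mapsto\Lambda_t(x,y)$ is continuous on $(0,1)\times\overline\T$. For each $t$, the maximum of $\Lambda_t$ is $\rho$, and it is attained only at $(F(t),G(t))$.
\end{lemma}

\begin{proof}
The quantities
$$(x-y)W(y)=\frac{x-y}{1-y}\,\sigma(y)\qquad\text{and}\qquad(x-y)W(1-x)=\frac{x-y}x\,\sigma(1-x)$$
are bounded on $\T$. The first tends to $0$ as $y\to0$, the second tends to $0$ as $x\to1$, and both tend to $0$ at the remaining boundary points. This proves continuity.

The maximum is therefore attained at a critical point $(x,y)\in\T$. Let $\xi$ and $\bar\xi$ be the parameters corresponding to $z=y$ and $z=1-x$, and let $S,w$ and $\bar S,\bar w$ be the associated values. Thus
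$$y=\xi-\frac Sw,\qquad1-x=\bar\xi-\frac{\bar S}{\bar w}.$$
By the last identity in (\ref{eq:id1}), the partial derivatives of $\log\Lambda_t$ vanish if and only if
$$\frac Sw=t(x-y),\qquad\frac{\bar S}{\bar w}=(1-t)(x-y).$$
These four equations give $\xi+\bar\xi=1$. Hence $\bar w=w$ and $\bar S=\kappa-S$, so that $x-y=\kappa/w$ and $S=\kappa t$. By (\ref{eq:param}), $(x,y)=(F(t),G(t))$. At this point both fractions in the definition of $\Lambda_t$ equal $\kappa^3=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Fix $t\in(0,1)$, let $n$ be large and put
$$k=\lfloor tn\rfloor,\qquad i=k-1,\qquad j=n-1-k,\qquad t_n=\frac i{n-2}.$$
In Lemma \ref{lem:chain}, integrate out the $i$ points before the $k$th point and the $j$ points after it. Under the restriction of $\PP$ to $E_n$, the point $(X_k,Y_k)$ then has the density
$$(n-1)!^2\,I_i(u,v)\,I_j(v,u)$$
with respect to $dx\,dy$ on $\T$, where $u$ and $v$ are given by (\ref{eq:uv}). We have $1+v=(1-y)/(x-y)$ and $1+u=x/(x-y)$. By (\ref{eq:I}) and Theorem \ref{thm:uniform}, the density is at most
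$$Cn^2\binom{n-2}{i}^2\big((x-y)W(y)\big)^i\big((x-y)W(1-x)\big)^j\leq Cn^2\Lambda_{t_n}(x,y)^{n-2},$$
where we used $\binom{n-2}it_n^i(1-t_n)^j\leq1$.

Fix a neighbourhood of $(F(t),G(t))$. Since $t_n\to t$, Lemma \ref{lem:Lambda} and compactness provide $\rho'<\rho$ such that $\Lambda_{t_n}\leq\rho'$ outside this neighbourhood for all large $n$. As $p_n\geq\rho^{\,n-1}$, the conditional probability that $(X_k,Y_k)$ lies outside the neighbourhood is at most $Cn^2(\rho'/\rho)^{n-2}$.

Apply this to $t=1/L,\ldots,(L-1)/L$, with $L$ large in terms of $\varepsilon$. The sequences $(X_k)$ and $(Y_k)$ increase from $0$ to $1$, and $F$ and $G$ increase continuously from $0$ to $1$, so the uniform estimate follows. Finally, $F-G=\kappa(Q(1-Q))^{1/3}$ has maximum $\kappa/4^{1/3}=(\rho/4)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
The first assertion is contained in Lemma \ref{lem:FG}. For the second, we work conditionally on $E_n$. For $2\leq k\leq n-2$, let $B_k$ be the indicator of the event $\Theta'_k/\Theta_k>\Theta'_{k+1}/\Theta_{k+1}$. This event says that $(X_k,Y_k)$ lies above the line through $(X_{k-1},Y_{k-1})$ and $(X_{k+1},Y_{k+1})$.

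By Lemma \ref{lem:chain}, given the points whose indices have one parity, the points of the other parity are independent. For such an index $2\leq k\leq n-2$, the point $(U_k,V_k)$ has conditional density proportional to $(1+u+v)^{-3}$ on the rectangle
$$(U_{k-1},U_{k+1})\times(V_{k+1},V_{k-1}).$$
The map (\ref{eq:uv}) is projective and its denominator is positive on $\T$. Hence $\{B_k=1\}$ corresponds to one of the two triangles into which the rectangle is cut by the diagonal joining $(U_{k-1},V_{k-1})$ to $(U_{k+1},V_{k+1})$. Let $\beta_k$ be the conditional probability of this triangle. By conditional independence, the sum of $B_k-\beta_k$ over the indices of either parity has second moment at most $n$. Thus
$$\frac1n\sum_{k=2}^{n-2}(B_k-\beta_k)\longrightarrow0\quad\text{in probability.}$$

Fix $\varepsilon\in(0,1/2)$. The arc $\{(F(t),G(t)):\varepsilon\leq t\leq1-\varepsilon\}$ is a compact subset of $\T$. By Theorem \ref{thm:B}, with probability tending to $1$, all the rectangles with $\varepsilon n\leq k\leq(1-\varepsilon)n$ have sides of length at most $\varepsilon$. On such a rectangle the density varies by a factor of at most $(1+2\varepsilon)^3$. The two triangles have equal areas, so $|\beta_k-\frac12|\leq C\varepsilon$. There are at most $2\varepsilon n$ other indices, and $\varepsilon$ is arbitrary.
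\end{proof}

\section{Discussion}

We determined the restrictiveness of the two-sided hazard rate order up to a relative error of $O(n^{-2})$ and described a typical comparable pair. Several questions remain open. The inequality $p_n<\sqrt3\,\rho^{\,n-1}$ holds for $n\leq4$ by Table \ref{tab} and for large $n$ by Theorem \ref{thm:A}, but we have not proved it for every $n$. It would be natural to complement Theorem \ref{thm:B} with a functional central limit theorem, as was done for convex chains in \cite{BRSZ}. Finally, one may ask for the probability that three or more independent uniform vectors form a chain under $\leq\thr$. The change of variables (\ref{eq:uv}) treats one pair at a time, and we do not know the exponential rate even for three vectors.

\begin{thebibliography}{99}

\bibitem{BRSZ}
I.~B\'ar\'any, G.~Rote, W.~Steiger, and C.-H. Zhang.
\newblock A central limit theorem for convex chains in the square.
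\newblock {\em Discrete \& Computational Geometry}, 23:35--50, 2000.

\bibitem{CCGO}
F.~D. Cunden, J.~Czartowski, G.~Gramegna, and A.~de~Oliveira~Junior.
\newblock Relative volume of comparable pairs under semigroup majorization.
\newblock arXiv:2410.23196, 2024.

\bibitem{CFFG}
F.~D. Cunden, P.~Facchi, G.~Florio, and G.~Gramegna.
\newblock Generic aspects of the resource theory of quantum coherence.
\newblock arXiv:2010.06533, 2020.

\bibitem{DZ}
J.-D. Deuschel and O.~Zeitouni.
\newblock Limiting curves for i.i.d.\ records.
\newblock {\em The Annals of Probability}, 23(2):852--878, 1995.

\bibitem{FriedST}
S.~Fried.
\newblock On the restrictiveness of the usual stochastic order and the likelihood ratio order.
\newblock {\em Statistics and Probability Letters}, 170:109012, 2021.

\bibitem{FriedHR}
S.~Fried.
\newblock The restrictiveness of the hazard rate order and the moments of the maximal coordinate of a random vector uniformly distributed on the probability $n$-simplex.
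\newblock arXiv:2108.00487, 2021.

\bibitem{Hadamard}
J.~Hadamard.
\newblock {\em Lectures on Cauchy's problem in linear partial differential equations}.
\newblock Yale University Press, 1923.

\bibitem{JKM}
V.~Jain, M.~Kwan, and M.~Michelen.
\newblock Entangled states are typically incomparable.
\newblock arXiv:2406.03335, 2024.

\bibitem{KS}
J.~Keilson and U.~Sumita.
\newblock Uniform stochastic ordering and related inequalities.
\newblock {\em Canadian Journal of Statistics}, 10:181--198, 1982.

\bibitem{MM}
J.-F. Marckert and L.~Morin.
\newblock Conditioning random points by the number of vertices of their convex hull: the bi-pointed case.
\newblock arXiv:2510.26330, 2025.

\bibitem{Olver}
F.~W.~J. Olver.
\newblock {\em Asymptotics and special functions}.
\newblock Academic Press, 1974.

\bibitem{SS}
M.~Shaked and J.~G. Shanthikumar.
\newblock {\em Stochastic orders}.
\newblock Springer, 2007.

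\bibitem{TH}
H.~Thomas and T.~P. Hettmansperger.
\newblock Risk ratios and Scanlan's HRX.
\newblock {\em Journal of Statistical Distributions and Applications}, 4:27, 2017.

\end{thebibliography}

\end{document}
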